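# Accelerating Distributed Optimization without Smoothness: Local Steps Need Curvature Only at the Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth and strongly convex local functions, Yang, Yildirim and Feng showed that stochastic local steps reach the communication complexity $\widetilde{\mathcal O}(\sqrt{\kappa/p})$, where $\kappa$ is the condition number and $p$ is the spectral gap. We show that neither smoothness nor strong convexity is needed. It suffices that each convex local function has a quadratic upper bound at the solution and that their average grows quadratically. The ratio $\kappa_*$ of these two constants is at most $\kappa$, and it can be finite when $\kappa$ is infinite. An augmented Lagrangian method with single-sample local steps reaches accuracy $\epsilon$ in $\mathcal O(\sqrt{\kappa_*/p}\,\log\frac1\epsilon)$ rounds, using $\mathcal O(\min\{\kappa_*,\sqrt\kappa\}\log\frac1\epsilon+\frac{\sigma^2}{\mu\epsilon})$ samples per client. An analogous result holds for general convex objectives. For zero-respecting algorithms, we prove that minibatch methods need $\Omega(\min\{\kappa_*,\sqrt\kappa\}\log\frac1\epsilon)$ rounds even with a coordinator. Local steps thus give up to a quadratic saving without any similarity between clients. We also prove that linear speedup is impossible with substantially fewer rounds than this, so our sample complexity is optimal in that regime.

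## 1 Introduction

This paper studies the problem
$$\min_{x\in\mathbb R^n}F(x):=\frac1M\sum_{m=1}^M F_m(x). \tag{1}$$
Client $m$ can sample stochastic subgradients of the convex function $F_m$, with variance at most $\sigma^2$. It can also exchange vectors with its neighbors in a network of spectral gap $p$. Between two exchanges, a client may spend its samples on a minibatch or on a sequence of local steps.

Yang, Yildirim and Feng [1] proved that local steps cost no more communication than minibatches. If every $F_m$ is $L$-smooth and $\mu$-strongly convex, their method Acc-GA-MSGD needs $\widetilde{\mathcal O}(\sqrt{\kappa/p})$ rounds, where $\kappa=L/\mu$. This is optimal as a function of $\kappa$ and $p$ [2], and later work has improved the sample complexity [5].

However, $L$ measures the largest curvature anywhere in the space. A single kink far from the solution makes it infinite. Such a kink slows down a gradient method, but a client might be able to handle it without communicating. We therefore ask whether the number of rounds must depend on $L$ at all.

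**Table 1.** Complexities for strongly convex problems. Here $\mathsf l=\log(1/\epsilon)$ and $\chi=\min\{\kappa_*,\sqrt\kappa\}$. $^\star$Uses minibatches; rounds are as listed in Table 1 of [5]. $^\dagger$As noted in [1], Chebyshev acceleration removes $p$ from the sample counts. $^\ddagger$For algorithms with $\mathcal O(\chi/\log M)$ rounds, as specified in Theorem 2.

| Algorithm | Regularity of $F_m$ | Rounds | Samples, $\sigma=0$ | Additional samples |
|---|---|---|---|---|
| Catalyst + Acc-GA-MSGD [1]$^\dagger$ | smooth | $\widetilde{\mathcal O}(\sqrt{\kappa/p})$ | $\widetilde{\mathcal O}(\sqrt{\kappa/p})$ | $\widetilde{\mathcal O}\big(\frac{\sqrt\kappa\sigma^2}{\mu p^3\epsilon}\big)$ |
| Kovalev et al. [4] | smooth | $\mathcal O(\sqrt{\kappa/p}\,\mathsf l)$ | $\mathcal O(\sqrt\kappa\,\mathsf l)$ | N/A |
| MG-ADSGD [5]$^\star$ | smooth | $\widetilde{\mathcal O}(\sqrt{\kappa/p})$ | $\widetilde{\mathcal O}(\sqrt{\kappa/p})$ | $\widetilde{\mathcal O}\big(\frac{\sigma^2}{M\mu\epsilon}\big)$ |
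| **AL-MSGD** | bounded at $x^*$ | $\mathcal O(\sqrt{\kappa_*/p}\,\mathsf l)$ | $\mathcal O(\chi\,\mathsf l)$ | $\mathcal O\big(\frac{\sigma^2}{\mu\epsilon}\big)$ |
| Lower bound ([2], Theorem 2) | bounded at $x^*$ | $\Omega(\sqrt{\kappa_*/p}\,\mathsf l)$ | $\Omega(\chi\,\mathsf l)$ | $\Omega\big(\frac{\sigma^2}{\mu\epsilon}\big)^\ddagger$ |

**Our Contributions.** We replace $L$ by a constant $L_*\le L$ that bounds each $F_m$ by a quadratic centered at one minimizer $x^*$ of $F$. We write $\kappa_*=L_*/\mu$.

(A) Centralized: We construct smooth, strongly convex problems on which minibatch methods need $\Omega(\chi\log\frac1\epsilon)$ rounds. We also show that an algorithm with far fewer than $\chi/\log M$ rounds gains no statistical speedup from having many clients.

(B) Decentralized: Our method AL-MSGD needs $\mathcal O(\sqrt{\kappa_*/p}\log\frac1\epsilon)$ rounds, with no dependence on $L$. Under the assumptions of [1], it replaces $\kappa$ by $\kappa_*$ in the communication complexity and removes the factor $\sqrt\kappa/p^3$ from the noise term. For convex objectives, it replaces $L$ by $L_*$ and improves the noise term from $\epsilon^{-2.5-\gamma/2}$ to $\epsilon^{-2}$.

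For example, with a coordinator and $\kappa_*=\sqrt\kappa$, local steps need about $\kappa^{1/4}$ rounds, whereas minibatch methods need about $\kappa^{1/2}$. When $L_*$ is comparable to $L$, minibatch methods keep their factor $M$ advantage in the noise term. We do not address the nonconvex results of [1].

### 1.1 Related Work

**Strongly convex:** Round lower bounds are due to Arjevani and Shamir [8] and Scaman et al. [2]. They are attained with exact gradients in [2, 4], and up to logarithms with stochastic gradients in [1, 5]. These rates all depend on a global smoothness constant. Advantages of local steps are known when the clients have similar Hessians; see [8, 9].

**Convex and nonsmooth:** Optimal deterministic rates appear in [3], and Kluger et al. [6] treat smooth stochastic problems. For Lipschitz functions, local steps reduce the number of rounds to order $1/\epsilon$, or $1/\sqrt\epsilon$ under strong convexity [3, 7]. Our theorem recovers these orders.

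**Conditions at the solution:** On one machine, Grimmer [10] analyzed subgradient methods under upper growth bounds. Goujaud, Taylor and Dieuleveut [11] showed that a quadratic upper bound gives the optimal rate $\Theta(1/N)$ after $N$ steps, attained by the heavy-ball method. Acceleration of the oracle complexity is therefore impossible in this class. We show that the communication complexity can still be accelerated. The additive slack in our assumption follows the inexact oracles of [12].

**(Primal)-Dual Algorithms:** Freezing one gradient during several steps is the sliding technique of Lan [13] and Lan and Ouyang [14]. Li et al. [15] use increasing consensus penalties. Estimating a correction from averaged local gradients is an idea of SCAFFOLD [16].

The closest precursor of our round bound is the analysis of ADMM by Nishihara et al. [17]. Although stated for smooth, strongly convex functions, it obtains a $\sqrt\kappa$ rate by comparing iterates with the solution. It uses exact proximal steps and bounds distances. We use stochastic subgradients, optimize their number, and bound the objective value.

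## 2 Preliminary

**Notation and Acronym.** A matrix $X\in\mathbb R^{M\times n}$ has rows $x_m$ and row average $\bar x$. We use the normalized inner product $\langle X,Y\rangle=\frac1M\sum_m\langle x_m,y_m\rangle$, and take norms and subgradients with respect to it. A vector is identified with the *consensus matrix* whose rows all equal that vector. The map $\Pi X=X-\bar x$ is an orthogonal projection. The notation $\mathcal O$ hides only universal constants in our results.

**Assumption 1.** Each $F_m:\mathbb R^n\to\mathbb R$ is convex and $L$-smooth, where $L=\infty$ is allowed and imposes no condition. Client $m$ can draw independent samples $g_m(x;\xi)$ with mean in $\partial F_m(x)$ and variance at most $\sigma^2$.

**Assumption 2.** The weight matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and its eigenvalues on $\mathbf 1^\perp$ lie in $[-\sigma_2,\sigma_2]$, where $p=1-\sigma_2>0$. One multiplication by $W$ costs one round.

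Let $x^*$ minimize $F$, with value $F^*$. By the subdifferential sum rule, there are $\lambda_m^*\in\partial F_m(x^*)$ with $\sum_m\lambda_m^*=0$. They form the rows of a matrix $\Lambda^*$.

**Assumption 3.** There is a nonincreasing function $L_*(\cdot)$, with finite values in $(0,L]$, such that for all $m$, all $x$ and all $\delta\ge\epsilon$,
$$F_m(x)\le F_m(x^*)+\langle\lambda_m^*,x-x^*\rangle+\frac{L_*(\delta)}2\|x-x^*\|^2+\delta. \tag{2}$$

Smooth functions satisfy (2) with $L_*(\delta)=L$, and $G$-Lipschitz functions satisfy it with $L_*(\delta)=2G^2/\delta$.

The starting point satisfies $\|X^0-x^*\|\le R$. We consider two settings:

- **(QG):** $F(x)-F^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$. This holds under strong convexity, and it implies $\mu\le L_*(\delta)$.
- **(C):** no further assumption.

As in [2], we use Chebyshev acceleration.

**Proposition 1.** There is a polynomial $Q$ in $W$, of degree $\mathcal O(p^{-1/2})$, such that $Q\mathbf 1=0$ and $\frac{15}{16}\Pi\preceq Q\preceq\Pi$.

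## 3 Centralized Optimization

We first give two limits that hold even with a coordinator. An algorithm starts at $0$ and runs for $T$ rounds. In round $t$, each client makes a prescribed number $K_t$ of sequential oracle queries, after which all information is shared. Put $N=\sum_tK_t$.

We consider *zero-respecting* algorithms [18], which may be randomized. A coordinate of a query or of the output may be nonzero only if it is nonzero in an oracle answer already available to its author. This includes all methods that form linear combinations of gradients. A *minibatch method* may make any number of queries in a round, but chooses them before seeing that round's answers.

**Theorem 2 (Lower Bounds).** Let $0<\mu\le L_*\le L\le\infty$ with $L_*$ finite. Suppose $\chi=\min\{L_*/\mu,\sqrt{L/\mu}\}\ge30$ and $\epsilon\le\mu R^2/16$. Consider instances in which all clients hold the same $\mu$-strongly convex, $L$-smooth function $f$, with $\|x^*\|\le R$ and $f(x)-f^*\le\frac{L_*}2\|x-x^*\|^2$ for all $x$. The following bounds apply to zero-respecting algorithms with expected error at most $\epsilon$.

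(a) On some such instance with exact gradients,
$$N\ge\frac\chi6\log\frac{\mu R^2}{2\epsilon}.$$
For a minibatch method, the same lower bound holds for $T$.

(b) On some such instance with variance at most $\sigma^2$,
$$T\log M\le\frac{\chi}{40}\quad\text{implies}\quad N\ge\frac{\sigma^2}{1024\,\mu\epsilon}.$$

**Remark 1.** Taking $\mu=16\epsilon/R^2$ gives the bounds for (C). Then $\chi$ has order $\min\{L_*R^2/\epsilon,\sqrt{LR^2/\epsilon}\}$, and the noise term has order $\sigma^2R^2/\epsilon^2$. Part (a) is a smooth, strongly convex counterpart of the lower bound in [11]. Part (b) applies the random masking technique of [19, 20] to our instance.

## 4 Decentralized Optimization

Let $H(X)=\frac1M\sum_mF_m(x_m)$, and define the Lagrangian gap
$$h(X)=H(X)-\langle\Lambda^*,X\rangle-F^*.$$
This function is convex and equals $F(x)-F^*$ at a consensus matrix $x$. Convexity and (2) give
$$0\le h(X)\le\frac{L_*(\delta)}2\|X-x^*\|^2+\delta. \tag{3}$$

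### 4.1 A Primal-Dual Algorithm

Each stage approximately minimizes the augmented Lagrangian
$$H(X)-\langle\Lambda,X\rangle+\frac b2\langle X,QX\rangle .$$
The clients run momentum SGD and refresh the gradient of the penalty once every $K$ steps. Write
$$A_i=\frac{i(i+1)}2,\qquad I_t=\{(t-1)K+1,\dots,tK\},\qquad w_t=\sum_{i\in I_t}i .$$

> **Algorithm 1: One stage**
>
> **Input:** a starting point $X^{\rm in}$, a multiplier $\Lambda$ with zero row average, a penalty $b$, integers $T,K$, and $\iota\in\{0,1\}$.
>
> Set $\beta=4bK^2$ and $Y_0=Z_0=C^0=X^{\rm in}$. For $t=1,\dots,T$:
>
> 1. Set $V^t=(A_{(t-1)K}Y_{(t-1)K}+w_tC^{t-1})/A_{tK}$. Communicate to obtain $QV^t$.
> 2. For $i\in I_t$, set $X_i=(A_{i-1}Y_{i-1}+iZ_{i-1})/A_i$. Each client draws one stochastic subgradient at its row of $X_i$, forming a matrix $G_i$. Update
> $$Z_i=Z_{i-1}-\frac i\beta\,(G_i-\Lambda+bQV^t)-\frac i{w_t}(Z_{i-1+\iota}-C^{t-1}),$$
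> $$Y_i=(A_{i-1}Y_{i-1}+iZ_{i-1+\iota})/A_i .$$
> 3. Set $C^t=\sum_{i\in I_t}\frac i{w_t}Z_{i-1+\iota}$.
>
> **Output:** $Y=Y_{TK}$ and $\bar G=\sum_{i=1}^{TK}iG_i/A_{TK}$.

Steps 2 and 3 are local. The choice $\iota=0$ gives heavy-ball momentum, analyzed through iterate averaging as in [11, 21]. The choice $\iota=1$ gives Nesterov momentum, and the equation for $Z_i$ is then solved by dividing by $1+i/w_t$.

Let $\mathrm{Stage}(X^{\rm in},\Lambda,b,T,\delta)$ denote Algorithm 1 with
$$K=\left\lceil\min\Big\{16T,\sqrt{L/b}\Big\}+\frac{T\sigma^2}{\delta L_*(\delta)}\right\rceil, \tag{4}$$
where $\iota=0$ if $16T\le\sqrt{L/b}$ and $\iota=1$ otherwise.

For an integer $S\ge0$, put
$$\delta_s=2^{S-s}\epsilon,\qquad L_s=L_*(\delta_s),\qquad \kappa_s=1+\frac{L_sR_s^2}{\delta_s},\qquad R_s^2=\begin{cases}72\delta_s/\mu&\text{in (QG)},\\ R^2&\text{in (C)}.\end{cases}$$

> **Algorithm 2: Augmented Lagrangian Momentum SGD (AL-MSGD)**
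>
> Set $\hat X_0=X^0$ and $\Lambda_0=0$.
>
> **Phase I.** For $s=0,\dots,S$:
>
> 1. $(\hat Y_s,\bar G_s)=\mathrm{Stage}\big(\hat X_s,\Lambda_s,200L_s,\lceil40\sqrt{\kappa_s}\rceil,\delta_s\big)$.
> 2. $\Lambda_{s+1}=\Lambda_s+Q(\bar G_s-\Lambda_s)$.
> 3. $\hat X_{s+1}=\hat Y_s$ in (QG), and $\hat X_{s+1}=X^0$ in (C).
>
> **Phase II.** For $j=1,\dots,J=\lceil\log_2\kappa_S\rceil$, let $\hat Y_{S+j}$ be the first output of
> $$\mathrm{Stage}\big(\hat Y_{S+j-1},\Lambda_{S+1},\,200\cdot2^jL_S,\,\lceil40\cdot2^{-j/4}\sqrt{\kappa_S}\rceil,\,\epsilon\big).$$
>
> **Output:** $\hat Y_{S+J}$.

**Comparison with Acc-GA-MSGD.** The method of [1] accelerates the dual problem. It needs each $F_m$ to be strongly convex so that the dual function is smooth, and it solves each local subproblem accurately. AL-MSGD accelerates the penalty, which is always smooth. Its local iterates continue from one round to the next, so their errors telescope.

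### 4.2 Convergence Analysis for AL-MSGD

A stage needs a quadratic upper bound only at the point with which it is compared.

**Lemma 3 (One Stage).** Fix the input of Algorithm 1. Let $U$ be a consensus matrix such that $h(X)\le c+\frac\ell2\|X-U\|^2$ for all $X$, where $0<\ell\le b$. Suppose either $\iota=0$ and $K\ge16T$, or $\iota=1$ and $K\ge\sqrt{L/b}$. Define
$$\mathcal E=c+\frac{2\|\Lambda-\Lambda^*\|^2}b+\frac{8b\|X^{\rm in}-U\|^2}{T^2}+\frac{T\sigma^2}{4bK}.$$
Then
$$\mathbb E\Big[h(Y)+\frac b4\|\Pi Y\|^2\Big]\le\mathcal E,\qquad \mathbb E\|Y-U\|^2\le\frac{T^2\mathcal E}{2b},\qquad \mathbb E\|\bar G-\Lambda^*\|^2\le8\ell\mathcal E+\frac{4\sigma^2}{TK}.$$

Phase I applies this lemma with $U=x^*$ and makes the Lagrangian gap small. Without smoothness, this does not yet bound $F(\bar y)-F^*$ by $\mathcal O(\epsilon)$, because averaging may move a client across a steep kink. Phase II removes the remaining disagreement. It relies on the fact that a small move toward $x^*$ creates a new quadratic upper bound.

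**Lemma 4 (Moving the Center).** Let $Y$ be any matrix, $\tau\in(0,1]$, $\delta\ge\epsilon$, and $U=(1-\tau)\bar y+\tau x^*$. For all $X$,
$$h(X)\le h(Y)+\tau\delta+\frac{L_*(\delta)}\tau\big(\|\Pi Y\|^2+\|X-U\|^2\big).$$

The new curvature grows like $1/\tau$, but $\|U-\bar y\|^2$ decreases like $\tau^2$. We can therefore double the penalty repeatedly while using fewer rounds each time.

**Theorem 5 (Outer-loop Complexity).** Let Assumptions 1–3 hold. Suppose $S$ is such that $\delta_0L_0\ge\|\Lambda^*\|^2$ and, in (QG), $\delta_0\ge\mu R^2$. For a universal constant $c_0\ge1$, the output $Y$ of AL-MSGD satisfies
$$\mathbb EF(\bar y)-F^*\le\frac1M\sum_{m=1}^M\mathbb EF(y_m)-F^*\le c_0\epsilon,\qquad \mathbb E\|\Pi Y\|^2\le\frac{c_0\epsilon}{\kappa_SL_S}.$$
The number of communication rounds is $\mathcal O\big(p^{-1/2}\sum_{s=0}^S\sqrt{\kappa_s}\big)$.

**Lemma 6 (Inner-loop Complexity).** The number of local steps of each client, which equals its number of samples, is
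$$\mathcal O\left(\sum_{s=0}^S\left[\min\Big\{\kappa_s,\sqrt{\kappa_sL/L_s}\Big\}+\frac{\kappa_s\sigma^2}{L_s\delta_s}\right]\right).$$

**Corollary 7 (Total Complexity).** Let Assumptions 1 and 2 hold, and let (2) hold at $\delta=\epsilon$ with a constant $L_*\le L$. Put $\Delta=2\epsilon+\mu R^2+\|\Lambda^*\|^2/L_*$, with $\mu=0$ in (C). Then $\frac1M\sum_m\mathbb EF(y_m)-F^*\le\epsilon$ is achieved at the following costs.

- **(QG)** With $\kappa_*=L_*/\mu$ and $\kappa=L/\mu$:
$$\text{comm: }\ \mathcal O\Big(\sqrt{\frac{\kappa_*}p}\,\log\frac\Delta\epsilon\Big);\qquad\text{sample: }\ \mathcal O\Big(\min\{\kappa_*,\sqrt\kappa\}\log\frac\Delta\epsilon+\frac{\sigma^2}{\mu\epsilon}\Big).$$
- **(C)** For $\epsilon\le L_*R^2$:
$$\text{comm: }\ \mathcal O\Big(\sqrt{\frac{L_*R^2}{p\epsilon}}+\frac1{\sqrt p}\log\frac\Delta\epsilon\Big);\qquad\text{sample: }\ \mathcal O\Big(\min\Big\{\frac{L_*R^2}\epsilon,\sqrt{\frac{LR^2}\epsilon}\Big\}+\frac{\sigma^2R^2}{\epsilon^2}+\log\frac\Delta\epsilon\Big).$$

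**Remark 2 (Optimality).** On suitable networks, black-box procedures need $\Omega(\sqrt{\kappa_*/p}\log\frac1\epsilon)$ rounds for $L_*$-smooth, $\mu$-strongly convex local functions [2]. They need $\Omega(\sqrt{L_*R^2/(p\epsilon)})$ rounds for $L_*$-smooth convex ones [3]. These functions belong to our class for every $L\ge L_*$. Theorem 2(a) matches the leading noiseless sample term. Theorem 2(b) matches the noise term whenever the number of rounds is at most $\chi/(40\log M)$.

**Remark 3 (Linear speedup).** The threshold in Theorem 2(b) is sharp up to logarithms. A coordinator can run AL-MSGD as a single client on $F$, with $Q=0$ and $\Lambda^*=0$. In a stage of accuracy $\delta$, let each step average $1+\lfloor\sigma^2/(M\chi\mu\delta)\rfloor$ samples from every client. The variance is then at most $\chi\mu\delta$, and our proof applies stage by stage with this variance in (4). In (QG), this gives $\mathcal O(\chi\log\frac\Delta\epsilon)$ rounds and $\mathcal O(\chi\log\frac\Delta\epsilon+\frac{\sigma^2}{M\mu\epsilon})$ samples per client. Thus about $\sqrt{\kappa_*}$ rounds are needed to solve the problem, and about $\chi$ rounds are needed to solve it with linear speedup.

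**Remark 4 (Nonsmooth losses).** For $G$-Lipschitz functions, Theorem 5 with $L_*(\delta)=2G^2/\delta$ recovers the orders $1/\epsilon$ and $1/\sqrt\epsilon$ of [3, 7]. The theorem can give much more. Consider a support vector machine,
$$F_m(x)=\tfrac\mu2\|x\|^2+\operatorname{avg}_i\,(1-\langle a_{m,i},x\rangle)_+,\qquad\|a_{m,i}\|\le1,\quad\mu\le1,$$
and let $\rho_{m,i}=|1-\langle a_{m,i},x^*\rangle|$. At $x^*+u$, a hinge exceeds its linearization by at most
$$(\|u\|-\rho_{m,i})_+\le\epsilon+\frac{\|u\|^2}{4(\rho_{m,i}+\epsilon)}.$$
Suppose that, at each client and for all $t\ge0$, at most a fraction $c(t+\epsilon)$ of the points have $\rho_{m,i}\le t$. Then
$$\operatorname{avg}_i\frac1{\rho_{m,i}+\epsilon}\le\int_0^\infty\frac{\min\{1,c(t+\epsilon)\}}{(t+\epsilon)^2}\,dt\le1+c\log(1+1/\epsilon).$$
For constant $c$, Corollary 7 gives $\widetilde{\mathcal O}((\mu p)^{-1/2})$ rounds, compared with order $(\mu p\epsilon)^{-1/2}$ from the Lipschitz bounds.

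## 5 Conclusion and Future Directions

For convex problems, global smoothness affects the number of local steps, but the number of rounds needs only a curvature bound at the solution. This separates local methods from minibatch methods under arbitrary heterogeneity. It also shows that the fewest rounds and linear speedup cannot always be achieved together.

Like the method of [1], AL-MSGD takes bounds on the problem parameters as input. Adapting to an unknown $L_*(\cdot)$ is a natural next step. We also leave open whether (2) can be imposed on $F$ alone.

## A Proofs for Preliminaries

**Proof for Proposition 1.** If $\sigma_2=0$, take $Q=I-W$. Otherwise let $\mathsf T_q$ be the Chebyshev polynomial of degree $q=\lceil\sqrt{3/p}\rceil$, and take
$$Q=I-\big(\mathsf T_q(W/\sigma_2)/\mathsf T_q(1/\sigma_2)\big)^2.$$
Then $Q\mathbf 1=0$. We have $|\mathsf T_q|\le1$ on $[-1,1]$. Moreover, $\mathsf T_q$ is convex on $[1,\infty)$ with $\mathsf T_q'(1)=q^2$, so $\mathsf T_q(1/\sigma_2)\ge1+q^2p\ge4$. Hence the eigenvalues of $Q$ on $\mathbf 1^\perp$ lie in $[15/16,1]$. ∎

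## B Proofs for the Centralized Setting

**Proof for Theorem 2.**

*The function.* Let $k=\chi/5\ge6$, and work in dimension $n=d+1$, with $d$ chosen below. Put
$$a_j=R^2(1-1/k)^{j-1},\qquad x_j^*=\sqrt{a_j/k}\ \ (j\le d),\qquad x_n^*=\sqrt{a_n}.$$
Let $x^*_{\ge j}$ denote $x^*$ with its first $j-1$ coordinates set to zero. Then $\|x^*_{\ge j}\|^2=a_j$, and in particular $\|x^*\|=R$. For $j\le d$, define
$$v_j=\mu x^*_{\ge j}-2\mu kx_j^*e_j,\qquad\psi_j(x)=\langle v_j,x\rangle+\frac{\mu a_j}2 ,$$
and set $v_n=0$ and $\psi_n=0$. For $j\le d$, direct computation gives $\langle v_j,x^*\rangle=-\mu a_j$ and $\|v_j\|^2=(4k-3)\mu^2a_j$. By Young's inequality,
$$\psi_j(x)=\langle v_j,x-x^*\rangle-\frac{\mu a_j}2\le\frac{(4k-3)\mu}2\|x-x^*\|^2 .$$

Let $\psi=\max_{j\le n}\psi_j\ge0$ and $\gamma=1/(16k^2\mu)$. Define
$$f(x)=\frac\mu2\|x-x^*\|^2+\psi^\gamma(x),\qquad\psi^\gamma(x)=\min_y\Big\{\psi(y)+\frac{\|x-y\|^2}{2\gamma}\Big\}.$$
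The Moreau envelope $\psi^\gamma$ is convex and $1/\gamma$-smooth, and $0\le\psi^\gamma\le\psi$. Thus $f$ is $\mu$-strongly convex, its smoothness constant is at most $(1+16k^2)\mu\le L$, and
$$\frac\mu2\|x-x^*\|^2\le f(x)\le\frac{L_*}2\|x-x^*\|^2 .$$
In particular $f^*=0$. Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. Then
$$\operatorname{prog}(x)\le j\le d\quad\Longrightarrow\quad f(x)\ge\frac{\mu R^2}2(1-1/k)^j. \tag{5}$$

*A query reveals at most one coordinate.* Suppose $\operatorname{prog}(x)<j\le d$. The vector $v=\nabla\psi^\gamma(x)$ is a convex combination $\sum_i\alpha_iv_i$ of the slopes of the pieces active at $x-\gamma v$.

Fix $i>j$. Then $\psi_j(x)-\psi_i(x)\ge\mu a_j/(2k)$. The vector $v_j-v_i$ is supported on the coordinates $j,\dots,n$ and has norm at most $2\|v_j\|$. Each of $v_1,\dots,v_n$, restricted to these coordinates, has norm at most $\|v_j\|$. The same therefore holds for $v$, and
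$$\gamma|\langle v_j-v_i,v\rangle|\le2\gamma\|v_j\|^2<\frac{\mu a_j}{2k}.$$
So piece $i$ is inactive at $x-\gamma v$. It follows that $\nabla f(x)=\mu x+\sum_{i\le j}\alpha_i(v_i-\mu x^*)$. Since $v_i-\mu x^*$ is supported on the first $i$ coordinates,
$$\operatorname{prog}(\nabla f(x))\le j,\qquad|\nabla_jf(x)|^2\le(2\mu kx_j^*)^2\le4k\mu^2R^2. \tag{6}$$

*Part (a).* Take $d\ge\frac\chi6\log\frac{\mu R^2}{2\epsilon}$, and suppose $N<\frac\chi6\log\frac{\mu R^2}{2\epsilon}$. By (6), the output has $\operatorname{prog}\le N$. Since $1-1/k\ge e^{-1/(k-1)}$ and $k-1\ge\chi/6$, inequality (5) shows that its error exceeds $\epsilon$. A minibatch method reveals at most one coordinate per round, so the same argument applies to $T$.

*Part (b).* Use the construction with $R^2$ replaced by $16\epsilon/\mu$, and take $d=\lfloor k/2\rfloor\ge k/3$. Define $q$ by $1/q=1+\sigma^2/(64k\mu\epsilon)$.

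At a query $x$, let $j=\operatorname{prog}(x)+1$. If $j\le d$, the oracle multiplies coordinate $j$ of $\nabla f(x)$ by $\xi/q$, where $\xi$ is a fresh Bernoulli$(q)$ variable. Otherwise it returns $\nabla f(x)$. This oracle is unbiased, and its variance is at most $\sigma^2$ by (6).

Until coordinate $d$ is reached, the largest coordinate known to a client increases by at most one per query, and only when $\xi=1$. Let $B_{t,m}\sim\mathrm{Bin}(K_t,q)$ count the successes of client $m$ in round $t$. The output $\hat x$ then satisfies
$$\min\{\operatorname{prog}(\hat x),d\}\le\sum_t\max_mB_{t,m}.$$
By Jensen's inequality, $\mathbb E\max_mB_{t,m}\le\log(M\,\mathbb Ee^{B_{t,1}})\le\log M+2qK_t$.

Since $(1-1/k)^d\ge1/2$, inequality (5) gives $f(\hat x)\ge4\epsilon$ whenever $\operatorname{prog}(\hat x)\le d$. An expected error of at most $\epsilon$ therefore forces $\operatorname{prog}(\hat x)>d$ with probability at least $3/4$. Hence
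$$T\log M+2qN\ge\frac{3d}4\ge\frac k4 .$$
If $T\log M\le\chi/40=k/8$, then $N\ge k/(16q)\ge\sigma^2/(1024\mu\epsilon)$. ∎

## C Proofs for the Decentralized Setting

### C.1 Useful Lemmas

The first inequality below is a version of a characterization in [11].

**Lemma 8.** Suppose $h(X)\le c+\frac\ell2\|X-U\|^2$ for all $X$. Then every $\Gamma\in\partial h(X)$ satisfies
$$h(X)+\langle\Gamma,U-X\rangle\le c-\frac{\|\Gamma\|^2}{2\ell},\qquad\|\Gamma\|\le2\ell\|X-U\|+\sqrt{2\ell c}.$$

*Proof.* The subgradient inequality at $U+\Gamma/\ell$ gives
$$h(X)+\langle\Gamma,U-X\rangle+\frac{\|\Gamma\|^2}\ell\le h(U+\Gamma/\ell)\le c+\frac{\|\Gamma\|^2}{2\ell}.$$
This is the first claim. Since $h\ge0$, it implies $\|\Gamma\|^2\le2\ell c+2\ell\|\Gamma\|\|X-U\|$, which gives the second. ∎

In particular, subgradients grow at most linearly. All iterates thus have finite second moments, and the expectations below are finite.

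**Proof for Lemma 4.** We have
$$X=(1-\tau)Y+\tau\Big(x^*+\frac{X-U-(1-\tau)\Pi Y}\tau\Big).$$
Convexity and (3) give
$$h(X)\le(1-\tau)h(Y)+\tau\delta+\frac{L_*(\delta)}{2\tau}\|X-U-(1-\tau)\Pi Y\|^2 .$$
The claim follows from $h\ge0$ and $\|A-B\|^2\le2\|A\|^2+2\|B\|^2$. ∎

### C.2 Proofs for AL-MSGD

**Proof for Lemma 3.** Write $N=TK$, $\tilde Z_i=Z_{i-1+\iota}$, and $\pi_i=i/w_t$ for $i\in I_t$. Since $tK^2/2\le w_t\le tK^2$,
$$\pi_i\le\frac2K,\qquad\frac{w_t^2}{A_{tK}}\le2K^2,\qquad\frac{i^2}{A_i}\le2. \tag{7}$$
Decompose $G_i=\Lambda^*+\Gamma_i+\Xi_i$, where $\Gamma_i\in\partial h(X_i)$ is determined by the past. Conditionally on the past, $\Xi_i$ has mean zero and second moment at most $\sigma^2$. Put
$$E=\Lambda^*-\Lambda,\qquad P(X)=\tfrac b2\langle X,QX\rangle,\qquad\varphi(X)=\langle E,X\rangle+P(X),\qquad\Phi=h+\varphi .$$
We interpret $\iota L$ as $0$ when $\iota=0$.

*Step 1: the local functions.* Let $h_i(X)=h(X_i)+\langle\Gamma_i,X-X_i\rangle$, so that $h_i\le h$. If $\iota=0$, then $Y_i=X_i$. If $\iota=1$, then $Y_i-X_i=\frac i{A_i}(Z_i-Z_{i-1})$ and $h$ is $L$-smooth. In both cases, (7) gives
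$$A_ih(Y_i)\le A_ih_i(Y_i)+\iota L\|Z_i-Z_{i-1}\|^2 .$$
Now $A_ih_i(Y_i)=A_{i-1}h_i(Y_{i-1})+ih_i(\tilde Z_i)$, and Lemma 8 bounds $h_i(U)$. Therefore
$$A_ih(Y_i)-A_{i-1}h(Y_{i-1})\le i\Big[c-\frac{\|\Gamma_i\|^2}{2\ell}+\langle\Gamma_i,\tilde Z_i-U\rangle\Big]+\iota L\|Z_i-Z_{i-1}\|^2. \tag{8}$$

*Step 2: the penalty.* The updates give
$$A_{tK}Y_{tK}=A_{(t-1)K}Y_{(t-1)K}+w_tC^t,\qquad Y_{tK}-V^t=\frac{w_t}{A_{tK}}(C^t-C^{t-1}).$$
The function $\varphi$ is convex and $b$-smooth. Since $\langle E,U\rangle=0$ and $QU=0$, its linearization at $V^t$ takes the value $-P(V^t)$ at $U$. By (7) and Jensen's inequality,
$$\frac{bw_t^2}{2A_{tK}}\|C^t-C^{t-1}\|^2\le\frac\beta4\sum_{i\in I_t}\pi_i\|\tilde Z_i-C^{t-1}\|^2.$$
Arguing as in Step 1, we obtain
$$\begin{aligned}&A_{tK}\varphi(Y_{tK})-A_{(t-1)K}\varphi(Y_{(t-1)K})\\&\quad\le\sum_{i\in I_t}\Big[i\langle E+bQV^t,\tilde Z_i-U\rangle-iP(V^t)+\frac{\beta\pi_i}4\|\tilde Z_i-C^{t-1}\|^2\Big].\end{aligned} \tag{9}$$

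*Step 3: combining the two.* Define
$$D_i=i(\Gamma_i+E+bQV^t)+\beta\pi_i(\tilde Z_i-C^{t-1}),$$
so that $\beta(Z_{i-1}-Z_i)=D_i+i\Xi_i$. Add (9) to the sum of (8) over $I_t$. Use the identity
$$2\langle\tilde Z_i-C^{t-1},\tilde Z_i-U\rangle=\|\tilde Z_i-C^{t-1}\|^2+\|\tilde Z_i-U\|^2-\|C^{t-1}-U\|^2$$
and the inequality $\sum_{i\in I_t}\pi_i\|\tilde Z_i-U\|^2\ge\|C^t-U\|^2$. This yields
$$\begin{aligned}A_{tK}\Phi(Y_{tK})+\frac\beta2\|C^t-U\|^2\le{}&A_{(t-1)K}\Phi(Y_{(t-1)K})+\frac\beta2\|C^{t-1}-U\|^2\\&+\sum_{i\in I_t}\Big[ic-\frac{i\|\Gamma_i\|^2}{4\ell}+\mathcal R_i\Big],\end{aligned} \tag{10}$$
where
$$\mathcal R_i=\langle D_i,\tilde Z_i-U\rangle+\iota L\|Z_i-Z_{i-1}\|^2-\frac{i\|\Gamma_i\|^2}{4\ell}-iP(V^t)-\frac{\beta\pi_i}4\|\tilde Z_i-C^{t-1}\|^2 .$$

*Step 4: the remainder.* Let $d_i=\frac\beta2\mathbb E\|Z_i-U\|^2$. We claim that
$$\mathbb E\mathcal R_i\le d_{i-1}-d_i+\frac{i^2\sigma^2}\beta+\frac{i\|E\|^2}{32b}. \tag{11}$$

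If $\iota=0$, then $D_i$ is determined by the past. Expanding $\|Z_i-U\|^2$ gives
$$\mathbb E\langle D_i,Z_{i-1}-U\rangle\le d_{i-1}-d_i+\frac{\mathbb E\|D_i\|^2+i^2\sigma^2}{2\beta}.$$
Because $K\ge16T$, we have $2i/\beta\le1/(32b)$ and $\pi_i\le1/8$. Also $\|bQV^t\|^2\le2bP(V^t)$. Since $D_i$ is a sum of four terms,
$$\frac{\|D_i\|^2}{2\beta}\le\frac i{32b}\big(\|\Gamma_i\|^2+\|E\|^2+2bP(V^t)\big)+\frac{\beta\pi_i}4\|\tilde Z_i-C^{t-1}\|^2 .$$
As $\ell\le b$, the negative terms of $\mathcal R_i$ absorb every term here except the one containing $E$. This proves (11).

If $\iota=1$, then
$$\mathbb E\langle D_i+i\Xi_i,Z_i-U\rangle=d_{i-1}-d_i-\frac\beta2\mathbb E\|Z_i-Z_{i-1}\|^2,$$
and
$$-i\,\mathbb E\langle\Xi_i,Z_i-U\rangle=-i\,\mathbb E\langle\Xi_i,Z_i-Z_{i-1}\rangle\le\frac{i^2\sigma^2}\beta+\frac\beta4\mathbb E\|Z_i-Z_{i-1}\|^2 .$$
Since $L\le bK^2=\beta/4$, inequality (11) holds in this case too.

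*Step 5: telescoping.* For any $X$, Proposition 1 and Young's inequality give
$$\varphi(X)\ge\frac{15b}{32}\|\Pi X\|^2-\|E\|\|\Pi X\|\ge\frac b4\|\Pi X\|^2-\frac{8\|E\|^2}{7b}.$$
Sum (10) over the first $t$ blocks and apply (11). Use $i/\beta\le T/(4bK)$, $\beta\le8bA_N/T^2$, $\frac87+\frac1{32}\le2$ and $c\ge0$. For every $t\le T$, we get
$$\mathbb E\Big[A_{tK}\Big(h(Y_{tK})+\frac b4\|\Pi Y_{tK}\|^2\Big)+\frac\beta2\|C^t-U\|^2+\frac1{4\ell}\sum_{i\le tK}i\|\Gamma_i\|^2\Big]\le A_N\mathcal E .$$
All terms on the left are nonnegative. Taking $t=T$ proves the first claim. The second follows because $Y$ is a fixed convex combination of $C^1,\dots,C^T$, and $2A_N/\beta\le T^2/(2b)$.

For the third claim, Jensen's inequality gives $\mathbb E\|\sum_ii\Gamma_i/A_N\|^2\le4\ell\mathcal E$. Orthogonality of martingale differences gives $\mathbb E\|\sum_ii\Xi_i/A_N\|^2\le2\sigma^2/N$. These two averages sum to $\bar G-\Lambda^*$, so the claim follows. ∎

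**Proof for Theorem 5.** We apply Lemma 3 conditionally on the input of each stage and then take expectations. The choice (4) meets the lemma's condition on $K$, and it ensures $T\sigma^2/K\le\delta L_*(\delta)$. Every $\Lambda_s$ has zero row average, because $\mathbf 1^\top Q=0$.

*Phase I.* We show by induction that, for $s\le S$,
$$\mathbb E\|\Lambda_s-\Lambda^*\|^2\le100L_s\delta_s,\qquad\mathbb E\|\hat X_s-x^*\|^2\le R_s^2. \tag{12}$$
This holds at $s=0$ by the choice of $S$. Given (12), apply Lemma 3 with $U=x^*$, $c=\delta_s$ and $\ell=L_s$. Each of the four terms of $\mathcal E$ has expectation at most $\delta_s$. Hence
$$\mathbb E\big[h(\hat Y_s)+50L_s\|\Pi\hat Y_s\|^2\big]\le4\delta_s,\qquad\mathbb E\|\bar G_s-\Lambda^*\|^2\le36L_s\delta_s. \tag{13}$$

The multiplier update can be written as
$$\Lambda_{s+1}-\Lambda^*=(\Pi-Q)(\Lambda_s-\Lambda^*)+Q(\bar G_s-\Lambda^*).$$
Minkowski's inequality and Proposition 1 give
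$$\mathbb E\|\Lambda_{s+1}-\Lambda^*\|^2\le\big(\tfrac{10}{16}+6\big)^2L_s\delta_s\le50L_s\delta_s. \tag{14}$$
For $s<S$, this is at most $100L_{s+1}\delta_{s+1}$, since $L_{s+1}\ge L_s$.

The second part of (12) is immediate in (C). In (QG), use Lemma 4 with $Y=\hat Y_s$, $\tau=\frac12$ and $X=U$. Together with quadratic growth, it gives
$$\frac\mu8\|\bar y-x^*\|^2\le h(\hat Y_s)+\frac{\delta_s}2+2L_s\|\Pi\hat Y_s\|^2 .$$
Since $\mu\le L_s$, it follows from (13) that
$$\mu\,\mathbb E\|\hat Y_s-x^*\|^2\le\mathbb E\big[8h(\hat Y_s)+17L_s\|\Pi\hat Y_s\|^2\big]+4\delta_s\le36\delta_s=72\delta_{s+1}.$$
This completes the induction.

*Phase II.* For $0\le j\le J$, let $b_j=200\cdot2^jL_S$ and $T_j=\lceil40\cdot2^{-j/4}\sqrt{\kappa_S}\rceil$. The index $j=0$ describes the last stage of Phase I. Since $2^J\le2\kappa_S$, we have $33\le T_j\le41\sqrt{\kappa_S}$.

Let $\epsilon e_j$ be the expectation of $\mathcal E$ in stage $j$, where the comparison point for $j\ge1$ is specified below. Put
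$$r_j^2=\frac{L_S}{\kappa_S\epsilon}\,\mathbb E\|\hat Y_{S+j}-x^*\|^2 .$$
We have $e_0\le4$, and the distance bound of Lemma 3 gives $r_0^2\le17$.

For $j\ge1$, let $\tau=2^{-j}$, $Y=\hat Y_{S+j-1}$ and $U=(1-\tau)\bar y+\tau x^*$. By Lemma 4, we may apply Lemma 3 with
$$\ell=\frac{2L_S}\tau\le b_j,\qquad c=h(Y)+\tau\epsilon+\frac{b_j}{200}\|\Pi Y\|^2 .$$
Moreover, $\|Y-U\|^2=\|\Pi Y\|^2+\tau^2\|\bar y-x^*\|^2$. The total coefficient of $\|\Pi Y\|^2$ in $\mathcal E$ is thus
$$b_j\Big(\frac1{200}+\frac8{T_j^2}\Big)\le\frac{b_j}8=\frac{b_{j-1}}4 .$$
We now bound the expectation of each part of $\mathcal E$.

- The terms in $h(Y)$ and $\|\Pi Y\|^2$ contribute at most $\epsilon e_{j-1}$, by Lemma 3 for the preceding stage.
- The slack contributes $\tau\epsilon$.
- The multiplier term contributes at most $\tau\epsilon/2$, by (14).
- The noise term contributes at most $\tau\epsilon/800$.
- The term in $\|\bar y-x^*\|^2$ contributes at most $\sqrt\tau\,\epsilon r_{j-1}^2$, because $T_j^2\ge1600\kappa_S\sqrt\tau$.

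Also $\|U-x^*\|\le\|Y-x^*\|$. Using the distance bound of Lemma 3 and Minkowski's inequality for $r_j$, we arrive at
$$e_j\le e_{j-1}+2\tau+\sqrt\tau\,r_{j-1}^2,\qquad r_j\le r_{j-1}+3\sqrt{\tau e_j}.$$
Let $u_j=\max\{1,e_j,r_j^2\}$. The first inequality gives $e_j\le(1+3\sqrt\tau)u_{j-1}\le4u_{j-1}$. With the second, this gives $u_j\le(1+6\cdot2^{-j/2})^2u_{j-1}$. The infinite product of these factors converges, so $u_J=\mathcal O(1)$. Since $2^J\ge\kappa_S$, the final output $Y=\hat Y_{S+J}$ satisfies
$$\mathbb Eh(Y)=\mathcal O(\epsilon),\qquad\mathbb E\|\Pi Y\|^2=\mathcal O\Big(\frac\epsilon{\kappa_SL_S}\Big),\qquad\mathbb E\|Y-x^*\|^2=\mathcal O\Big(\frac{\kappa_S\epsilon}{L_S}\Big). \tag{15}$$

*Objective values.* Regard each row $y_m$ as a consensus matrix, and take $\Gamma^m\in\partial h(y_m)$. Then
$$F(y_m)-F^*=h(y_m)\le h(Y)+\|\Gamma^m\|\,\|y_m-Y\|.$$
Lemma 8 gives $\|\Gamma^m\|\le2L_S\|y_m-x^*\|+\sqrt{2L_S\epsilon}$. We also have $\frac1M\sum_m\|y_m-Y\|^2=2\|\Pi Y\|^2$. By the Cauchy–Schwarz inequality,
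$$\frac1M\sum_mF(y_m)-F^*\le h(Y)+\sqrt2\,\big(2L_S\|Y-x^*\|+\sqrt{2L_S\epsilon}\big)\|\Pi Y\| .$$
By (15) and Cauchy–Schwarz again, the right side has expectation $\mathcal O(\epsilon)$. The bound for $\bar y$ follows from convexity.

*Rounds.* Stage $s$ of Phase I uses $\mathcal O(\sqrt{\kappa_s})$ multiplications by $Q$. In Phase II we have $T_j=\mathcal O(2^{-j/4}\sqrt{\kappa_S})$, so the whole phase uses $\mathcal O(\sqrt{\kappa_S})$ of them. Each multiplication costs $\mathcal O(p^{-1/2})$ rounds. ∎

**Proof for Lemma 6.** By (4), a stage takes
$$TK\le T+\min\Big\{16T^2,\,T\sqrt{L/b}\Big\}+\frac{T^2\sigma^2}{\delta L_*(\delta)}$$
local steps. In Phase I, $T=\mathcal O(\sqrt{\kappa_s})$ and $b=200L_s$. Since $\kappa_s\ge1$ and $L_s\le L$, this is at most a constant times the $s$-th summand in the lemma. Stage $j$ of Phase II costs $\mathcal O(2^{-j/4})$ times the last summand. ∎

**Proof for Corollary 7.** Let $\epsilon'=\epsilon/c_0$ and $L'=\min\{c_0L_*,L\}$. The function
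$$\phi_m(u)=F_m(x^*+u)-F_m(x^*)-\langle\lambda_m^*,u\rangle$$
is convex and vanishes at zero. Hence
$$\phi_m(u)\le\frac{\phi_m(c_0u)}{c_0}\le\frac{c_0L_*}2\|u\|^2+\epsilon' .$$
If $L$ is finite, we also have $\phi_m(u)\le\frac L2\|u\|^2$. So Assumption 3 holds at accuracy $\epsilon'$ with the constant function $L'$.

Run AL-MSGD at accuracy $\epsilon'$ with $S=\lceil\log_2(\Delta/\epsilon')\rceil=\mathcal O(\log\frac\Delta\epsilon)$. Theorem 5 applies and gives error at most $\epsilon$.

In (QG), $\kappa_s=\Theta(\kappa_*)$ for all $s$. The summand in Lemma 6 is then $\mathcal O(\min\{\kappa_*,\sqrt\kappa\}+\sigma^2/(\mu\delta_s))$, and $\sum_s\delta_s^{-1}\le2/\epsilon'$.

In (C), $\kappa_s=1+L'R^2/\delta_s$. Apart from the noise terms, each stage with $\delta_s\ge L'R^2$ contributes $\mathcal O(1)$ to the sums in Theorem 5 and Lemma 6. The remaining stages are bounded by geometric series, each dominated by its last term. Finally, since $\epsilon\le L_*R^2$, the noise terms sum to
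$$\sum_s\Big(\frac{\sigma^2}{L'\delta_s}+\frac{\sigma^2R^2}{\delta_s^2}\Big)=\mathcal O\Big(\frac{\sigma^2R^2}{\epsilon^2}\Big).\qquad∎$$
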